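# Resilient Leader-Follower Consensus in Time-Varying Networks: The Worst-Case Cost of Relays Is Exponential in min{f, l}

Claude

*Autonomous unpublished manuscript*

**Abstract.** Followers can track a reference despite $f$-local Byzantine agents if the network is a jointly $(f+1)$-robust following graph with $l$ hops. The known algorithms relay values along all paths of at most $l$ hops. We show that an exponential overhead is unavoidable in the worst case, against adversaries that observe all messages. For $f\ge6$ and $l\ge5$, we construct a periodic directed network that satisfies the graph condition. On it, any algorithm that brings the followers close to the reference within $T$ steps must send $\Omega(N/\log(lT))$ bits over one link, where $\log N=\Theta(\min\{f,l\}\log(2+f/l))$. This holds with randomization, unlimited memory, and full knowledge of the network, which has $O(f^2N)$ agents. For algorithms that respect the usual safety interval, we obtain bounds of the same kind with only $O(f^2)$ agents in two cases. In the first, agents know only their surroundings and have $O(f)$-bit labels. In the second, the algorithm is deterministic and memoryless. Finally, we give an algorithm for binary references whose cost has an exponent of the same order when $l=O(f)$.

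**Index Terms.** Byzantine agents, communication complexity, leader-follower network, multi-hop relays, time-varying topology.

## I. Introduction

In resilient consensus, the normal agents of a multi-agent system must agree although some unknown agents misbehave [1]. In the leader-follower version, they must agree on a reference held by a set of leaders [2]. This problem is closely related to broadcast under locally bounded faults [3], [4]. Its standard solutions, the mean subsequence reduced (MSR) algorithms and certified propagation, send one value per link at a time. However, they need dense networks.

Multi-hop relays weaken this requirement [5]. For time-varying networks, Yuan and Ishii [6] introduced jointly $(f+1)$-robust following graphs with $l$ hops. They showed that the multi-hop weighted MSR (MW-MSR) algorithm reaches leader-follower consensus on every such graph. The algorithm sends one message for each path of at most $l$ hops, so its traffic can grow exponentially with $l$.

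The same overhead appears in reliable communication over unknown networks [7] and dynamic networks [8]. It has been reduced by event triggering [9] and by heuristic path selection [10]. For adversarial edges, covering families give short messages and a running time exponential in $f$ [11]. For a related model with partial topology knowledge, the reduction of exponential bit complexity is posed as an open problem in [12]. The lower bounds for Byzantine agreement in [13], [14] are polynomial and do not address relaying.

In this paper, we ask whether any algorithm can provide the guarantee of [6] cheaply. There are reasons to expect so. A follower needs only $f+1$ good paths, it knows the nearby topology, and it may be able to tell the relays which paths it needs. We prove that these advantages do not suffice. For $f\ge6$ and $l\ge5$, let

$$
m=\min\left\{\left\lfloor\frac{l-1}{4}\right\rfloor,\left\lfloor\frac f6\right\rfloor\right\},\qquad w=\left\lfloor\frac{f}{3m}\right\rfloor,\qquad N=w^m. \tag{1}
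$$

Then $w\ge2$, $4m+1\le l$, $3mw\le f$, and $\log N=\Theta(\min\{f,l\}\log(2+f/l))$.

Our first contribution is the three lower bounds in Table I. Here, *safe* means that normal followers do not move if they all start at the reference. All three bounds hold on periodic directed networks that meet the graph condition of [6], against adversaries that observe all messages. For $l\ge f$, the last two have $N=2^{\Omega(\sqrt n)}$, where $n$ is the number of agents. To our knowledge, no exponential lower bound was known under this graph condition.

**Table I. Bits required on one link.**

| | Algorithms | Knowledge | Agents | Lower bound |
|---|---|---|---|---|
| Theorem 1 | All | Whole network | $O(f^2N)$ | $\Omega(N/\log(lT))$ in $T$ steps |
| Theorem 2 | Safe | Local, with $O(f)$-bit labels | $O(f^2)$ | $\Omega(N/\log(lT))$ in $T$ steps |
| Theorem 3 | Safe, deterministic, memoryless | Whole network | $O(f^2)$ | $N/\log_2(2l+1)$ per step |

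Our second contribution is an upper bound for binary references. It uses $O\big(l\binom{f+l}{f}\big)$ short messages per link and step on every graph that meets the condition. For $l=O(f)$, the upper and lower exponents thus agree up to a constant factor.

The proofs draw on three known ideas: indistinguishability through copies of agents [15], information trade-offs for the index problem [16], [17], and representative families of sets [18], [19]. The new part is the network. It hides the useful path from the relays although the topology is known, and it meets the graph condition for every admissible adversary set.

Section II describes the model, and Section III constructs the networks. Section IV proves the lower bounds, and Section V gives the algorithm. Section VI concludes the paper. The information-theoretic lemma is proved in the Appendix.

## II. Preliminaries and Problem Settings

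### A. Graph Notions

Let $\mathcal G[k]=(\mathcal V,\mathcal E[k])$, $k\ge0$, be a time-varying digraph. Its $n$ agents are divided into leaders $\mathcal L$ and followers $\mathcal W$. Let $\mathcal N_i^{l-}[k]$ be the set of agents that reach $i$ in at most $l$ hops in $\mathcal G[k]$. Paths ending at $i$ are *independent* if they share only $i$. The next two definitions are from [6].

**Definition 1 ($f$-local set).** A set $\mathcal F\subset\mathcal V$ is $f$-local if $|\mathcal N_i^{l-}[k]\cap\mathcal F|\le f$ for all $i\notin\mathcal F$ and all $k$.

**Definition 2 (Jointly robust following graphs).** The network is a jointly $(f+1)$-robust following graph with $l$ hops if, for every $f$-local set $\mathcal F$, time can be divided into intervals of uniformly bounded length with the following property. In each interval, every nonempty $\mathcal S\subseteq\mathcal W\setminus\mathcal F$ contains an agent that, at some time, has $f+1$ independent paths of at most $l$ hops that avoid $\mathcal F$ and start outside $\mathcal S$.

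For a periodic network and an $f$-local set $\mathcal F$, let $\mathcal D_0=\mathcal L\setminus\mathcal F$. Obtain $\mathcal D_{j+1}$ from $\mathcal D_j$ by adding each follower that, at some time in the period, has $f+1$ such paths starting in $\mathcal D_j$. The network has *depth at most $D$* if $\mathcal D_D=\mathcal V\setminus\mathcal F$ for every $f$-local $\mathcal F$.

Finite depth implies Definition 2, with the periods as intervals. Indeed, a member of $\mathcal S$ that enters the sequence first has the required paths.

### B. System Model and Algorithms

The normal leaders hold a reference $r\in\{0,1\}$, and each follower starts from $x_i[0]=0$. Lower bounds for this case apply also to more general references and initial states. Agents have distinct binary labels of a common length.

Each time step consists of $l$ synchronous rounds. In a round, an agent sends a binary string, possibly empty, over each outgoing edge of $\mathcal G[k]$. The receiver knows the sender. An agent's strings and next state may depend arbitrarily on its initial knowledge, its private coins, and all that it has received so far. Leaders may also receive and relay.

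**Definition 3 (Cost).** An algorithm has cost $(B,T)$ on a network, with integers $B\ge0$ and $T\ge1$, if the following holds for both references and every $f$-local adversary. With probability at least $2/3$, all normal followers satisfy $|x_i[T]-r|<1/2$, and no normal agent has sent more than $B$ bits over any one edge before time $T$.

**Definition 4 (Classes of algorithms).** An algorithm is:

1. *safe* on a network if, when $r=0$, all normal followers remain at $0$ under every $f$-local adversary;
2. *local* if an agent initially knows only $f$, $l$, the period, its own label, the reference if it is a leader, and, for every $k$, its weakly connected component in $\mathcal G[k]$ with labels and roles;
3. *iterative* if it is deterministic, and an agent's actions in a step depend only on its label, the network, the position in the period, its current state (the reference for a leader), and the strings received in that step.

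Safety follows from the usual requirement that states stay in the interval spanned by the reference and the normal initial states. Local knowledge includes the $l$-hop topology knowledge assumed in [6]. Apart from its use of real-valued messages, the MW-MSR algorithm belongs to all three classes.

### C. Threat Model

The adversaries form a fixed $f$-local set $\mathcal A$, and all other agents are normal. The adversaries are Byzantine: they collude and may send arbitrary, different strings to different neighbors. They have unlimited computing power and observe all strings sent in earlier rounds. They need not know the coins of normal agents.

## III. A Family of Jointly Robust Following Graphs

In this section and the next, $f\ge6$, $l\ge5$, and $m,w,N$ are given by (1).

### A. Slots and Gates

We specify a periodic network by a list of small, weakly connected, acyclic digraphs called *slots*. Each slot is active in one step of every period. Slots that share an agent are active in different steps.

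Let $I$ be a set of one or two followers, and let $v$ be another follower. The *gate* $I\Rightarrow v$ is the slot with edges to $v$ from the members of $I$, from $f$ leaders of *type 1*, and from $f+1-|I|$ leaders of *type 0*. These leaders occur in no other slot. Types are only names used in the analysis, since all normal leaders hold the same reference.

The agent $v$ has $2f+1$ in-neighbors in the gate. If $v\notin\mathcal F$, at least $f+1$ of them lie outside $\mathcal F$. Hence

$$
I\subseteq\mathcal F\cup\mathcal D_j\quad\Longrightarrow\quad v\in\mathcal F\cup\mathcal D_{j+1}. \tag{2}
$$

### B. Cells

A *cell* contains an entry follower $a$, a collector follower $c$, and two *pools* $\mathcal L_0,\mathcal L_1$. The pool $\mathcal L_b$ consists of $f+1$ leaders of type $b$.

The cell also contains two disjoint relay structures $\Gamma_0,\Gamma_1$. Each has leaders $u_0,o$ and followers $u_1,\dots,u_m,t$. Each also has a *branch* $(\nu,j)$ for every stage $1\le\nu\le m$ and every $1\le j\le w$. A branch has its own followers $e,p,g,h,q$ and its own leaders $s,s',y$. Within a branch, put

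$$
U=\{e,g,s'\},\qquad U'=\{s,h,y\}.
$$

The cell has the following slots.

1. **Relay slots.** The slot of $\Gamma_b$ contains, for every branch $(\nu,j)$, the paths
$$
u_{\nu-1}\to e\to p\to g\to u_\nu,\qquad s\to p\to h\to q\to t,\qquad s'\to q .
$$
It also contains the edge $u_m\to t$ and edges to $t$ from $f-mw$ members of $\mathcal L_b$.

2. **Balance slots.** Fix $\alpha_0\in\mathcal L_0$ and $\beta_0\in\mathcal L_1$. For each pair $(\alpha,\beta)\in\mathcal L_0\times\mathcal L_1$ with $\alpha=\alpha_0$ or $\beta=\beta_0$, one slot has edges to $c$ from the $2f$ other pool leaders.

3. **Selection slots.** For each stage of $\Gamma_b$, one slot has edges to $c$ from the $w$ leaders $y$ of that stage and from $f+1-w$ members of $\mathcal L_b$.

4. **Census slots.** In $\Gamma_b$, let $Z$ range over the singletons $\{u_\nu\}$ for $0\le\nu\le m$, all singletons $\{p\}$ and $\{q\}$, and all pairs formed by a member of $U$ and a member of $U'$ of the same branch. For each $Z$, one slot has edges to $c$ from $f+1-|Z|$ members of $\mathcal L_{1-b}$, an edge from $o$ to one of these members, and edges from $Z$ to $o$.

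5. **Gates.** There is a gate $\{a\}\Rightarrow v$ for every follower $v$ of $\Gamma_0$ and $\Gamma_1$. There is also a gate $\{t\}\Rightarrow c$ for each of the two agents $t$.

A *route* is a tuple $\pi\in\mathcal P=\{1,\dots,w\}^m$. It *selects* the branches $(\nu,\pi_\nu)$ and thereby a path of $4m+1$ hops from $u_0$ to $t$. There are $N$ routes. In our attack, $t$ needs the value carried by one particular route. The balance, selection, and census slots ensure that no $f$-local set can block the cell altogether.

### C. The Networks and Their Robustness

For $d\ge0$, the network $\mathcal G_d$ has followers $a_\sigma,c_\sigma$ for all binary strings $\sigma$ of length at most $d$. For $|\sigma|<d$, it has the gates

$$
\{a_\sigma\}\Rightarrow a_{\sigma0},\qquad \{a_\sigma\}\Rightarrow a_{\sigma1},\qquad \{c_{\sigma0},c_{\sigma1}\}\Rightarrow c_\sigma .
$$

These two trees are joined by the gate $\{c_\emptyset\}\Rightarrow a_\emptyset$. We call $c_\emptyset\to a_\emptyset$ the *root edge*. For each $\lambda\in\{0,1\}^d$, there is a separate cell with entry $a_\lambda$ and collector $c_\lambda$.

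The *pruned network* $\mathcal G_d^\lambda$ keeps cell $\lambda$ and every tree gate, including the joining gate, that contains $a_\sigma$ or $c_\sigma$ for a prefix $\sigma$ of $\lambda$. It keeps the agents of these slots, with their labels and activation times. A retained agent $c_\sigma$ for which $\sigma$ is not a prefix of $\lambda$ is a *stub*. Each stub receives a new slot, at a step when it is idle, with edges from $2f+1$ new leaders.

**Lemma 1.** The networks $\mathcal G_d$ and $\mathcal G_d^\lambda$ have $O(f^22^d)$ and $O(f^2+fd)$ agents, respectively, and can be given period $O(f)$. Both have depth at most $2d+4$. In particular, they are jointly $(f+1)$-robust following graphs with $l$ hops.

*Proof.* A cell has $O(f)$ slots, and each slot has $O(f)$ agents. Every slot shares agents with $O(f)$ other slots, so greedy coloring gives the period.

Fix an $f$-local set $\mathcal F$ and a cell. We claim that $c\in\mathcal F\cup\mathcal D_2$. We may suppose that $c\notin\mathcal F\cup\mathcal D_1$.

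In a balance slot, at most $f$ senders are in $\mathcal F$ because $c\notin\mathcal F$. At most $f$ are outside $\mathcal F$ because $c\notin\mathcal D_1$. Thus exactly $f$ are in $\mathcal F$. Comparing the slots as $\alpha$ or $\beta$ varies shows that each pool is either contained in $\mathcal F$ or disjoint from it. Hence, for some $b$,

$$
\mathcal L_{1-b}\subseteq\mathcal F,\qquad \mathcal L_b\cap\mathcal F=\emptyset .
$$

Consider $\Gamma_b$. All agents of a census slot are within three hops of $c$, and its $f+1-|Z|$ pool leaders are in $\mathcal F$. Therefore $Z\not\subseteq\mathcal F$. It follows that all agents $u_\nu,p,q$ are outside $\mathcal F$, and that in every branch at least one of $U,U'$ is disjoint from $\mathcal F$.

A selection slot has $f+1$ senders, all of them leaders. Since $c\notin\mathcal D_1$, one of its leaders $y$ is in $\mathcal F$. In that branch, $U\cap\mathcal F=\emptyset$. Choosing such a branch in every stage gives a route whose path avoids $\mathcal F$, except possibly at $t$.

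Every branch supplies one further path. It is $s'\to q\to t$ if $U\cap\mathcal F=\emptyset$, and $s\to p\to h\to q\to t$ otherwise. The second case occurs only in unselected branches. With the edges from $\mathcal L_b$, we obtain

$$
1+mw+(f-mw)=f+1
$$

independent paths from leaders, each of at most $l$ hops. Thus $t\in\mathcal F\cup\mathcal D_1$, and (2) proves the claim.

In a pruned network, every stub is in $\mathcal F\cup\mathcal D_1$. Now apply (2) up the collector tree, across the root edge, down the entry tree, and into the cells. All followers lie in $\mathcal F\cup\mathcal D_{2d+4}$. ∎

## IV. Communication Lower Bounds

### A. Indistinguishability Analysis

Fix an algorithm. We first run it in a virtual system that contains many copies of some agents. We then show that adversaries can reproduce this system in the actual networks.

A *process* of an agent is a copy of its program, with its label and initial knowledge in $\mathcal G_d$ and with independent coins. Follower processes start at $0$. Each leader process *holds* a specified value as its reference. On each incoming edge, a process either *listens* to one process of the sender or receives only empty strings.

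Give each cell a route $\pi\in\mathcal P$ and a table $\varphi:\mathcal P\to\{0,1\}$. The *virtual system* has three kinds of processes.

1. **Single processes.** Every $a_\sigma$, $c_\sigma$, $t$, $y$, gate leader, and pool leader has one process. Gate and pool leaders hold their type. A leader $y$ of $\Gamma_b$ holds $1-b$ if its branch is selected by $\pi$, and $b$ otherwise. The leaders $o$ have no process, and pool leaders receive only empty strings.

2. **Side processes.** In a selected branch of $\Gamma_b$, a process of $q$ listens to a process of $s'$ holding $b$. It receives empty strings on the edge from $h$. In an unselected branch, processes of $s,p,h,q,s'$ listen along $s\to p\to h\to q\leftarrow s'$. Here $s$ holds $b$, $s'$ holds $1-b$, and $p$ receives empty strings on the edge from $e$. The process of $t$ listens to all these processes of $q$.

3. **The unfolding.** In $\Gamma_b$, the process of $t$ also listens to one process of $u_m$. Recursively, each process of $u_\nu$ with $\nu\ge1$ has, for every branch $(\nu,j)$, its own new processes of $g,p,e,s,u_{\nu-1}$. They listen along $u_{\nu-1}\to e\to p\to g\to u_\nu$ and $s\to p$. These processes of $s$ hold $1-b$. There is one process of $u_0$ for each route $\pi'$, and it holds $\varphi(\pi')$.

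On every remaining edge, the sender has a single process, and all processes of the receiver listen to it. The unfolding is defined by $\varphi$ alone, and the other processes by $\pi$ alone. The two unfoldings of a cell influence the rest of the system only through their edges $u_m\to t$.

Now take an actual network, a reference $r$, and an $f$-local set $\mathcal A$. Assign to some normal agents one of their processes. We call this a *realization* if:

- every assigned leader process holds $r$;
- whenever a normal agent $v$ has an edge to an assigned agent, $v$ is assigned too, and the receiver's process listens to the process assigned to $v$.

Given a realization, the adversaries simulate all unassigned processes, using the observed strings of assigned agents as inputs. On each edge from $\mathcal A$ to an assigned agent, they send what its process receives in the virtual system. By induction on the rounds, the assigned agents behave exactly as their processes do.

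**Lemma 2.** Let $(\pi_\lambda,\varphi_\lambda)$ be the data of cell $\lambda$.

1. If $\varphi_\lambda(\pi_\lambda)=0$ for all $\lambda$, there is a realization on $\mathcal G_d$ with $r=0$.
2. If $\varphi_\lambda(\pi_\lambda)=1$ for a given $\lambda$, there is a realization on $\mathcal G_d$ with $r=1$. If the algorithm is local, there is also one on $\mathcal G_d^\lambda$.

In each case, $a_\emptyset$, $c_\emptyset$, and the agents $u_m,t$ of the cells concerned are assigned.

*Proof.* Consider a cell with $\varphi(\pi)=r$. Make its gate and pool leaders of type $1-r$ adversarial, along with the following agents of $\Gamma_b$.

| Case | Selected branch | Unselected branch | Other |
|---|---|---|---|
| $r=b$ | $s,h,y$ | $e,g,s'$ | none |
| $r\ne b$ | $q$ | $p,y$ | $o$ |

Assign the single processes of normal agents. Assign to $u_0,\dots,u_m$ and to the selected $e,p,g$ their processes along the route $\pi$ in the unfolding. In particular, $u_0$ holds $\varphi(\pi)=r$. Complete the assignment as follows.

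- If $r=b$, assign side processes to the selected $q,s'$ and to the unselected $s,p,h,q$.
- If $r\ne b$, assign side processes to the unselected $h,q,s'$. Assign to each selected $s$ the process that the assigned $p$ listens to. Assign to each unselected $g$ the process that the assigned $u_\nu$ listens to.

Inspection of the relay edges shows that both requirements of a realization hold there. In a census slot, either the pool leaders are adversarial or $o$ is. On all other edges, the sender has a single process.

For $f$-locality, it suffices that at most $f$ adversaries have outgoing edges in each slot. The counts are as follows.

| Slot | $r=b$ | $r\ne b$ |
|---|---|---|
| Relay | $2m+3m(w-1)\le f$ | $mw+(f-mw)=f$ |
| Selection | $1$ | $(w-1)+(f+1-w)=f$ |
| Census | $(f+1-\lvert Z\rvert)+(\lvert Z\rvert-1)=f$ | at most $3$ |

Each balance slot and each gate of the cell has exactly $f$ adversarial senders.

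For statement 1, do this in every cell. In the tree gates, make the leaders of type 1 adversarial and assign all other agents.

For statement 2, do it in cell $\lambda$ only. In the tree gates retained in $\mathcal G_d^\lambda$, make the stubs and the leaders of type 0 adversarial. Assign the other leaders of these gates, and assign $a_\sigma,c_\sigma$ for the prefixes $\sigma$ of $\lambda$. Leave all remaining agents normal and unassigned. A retained gate with two follower inputs has one stub and $f-1$ adversarial leaders, so the set is $f$-local.

This works on both networks. Pruning preserves all slots of the assigned agents, and hence their edges and their local knowledge. ∎

Let $\mu_r$ be the uniform distribution on pairs $(\pi,\varphi)$ with $\varphi(\pi)=r$. Under $\mathbb P_*$, all cells draw their data independently from $\mu_0$. Under $\mathbb P_\lambda$, cell $\lambda$ draws from $\mu_1$ instead.

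Let $E_\lambda$ be the following event in the virtual system. The state of $a_\emptyset$ exceeds $1/2$ at time $T$, and the root edge and the two edges $u_m\to t$ of cell $\lambda$ have each carried at most $B$ bits. The next lemma is proved in the Appendix.

**Lemma 3.** Suppose that $2^d\ge N$ and $(B+1)\ln(2lT+1)\le10^{-5}N$. Then, for some $\lambda$,

$$
\mathbb P_\lambda(E_\lambda)\le\mathbb P_*(E_\lambda)+\tfrac15 .
$$

Informally, the relays cannot report the values of all $N$ routes, so they must be told which route matters. All such requests cross the root edge, which cannot carry them for all cells.

### B. Main Results

In this subsection, let $d=\lceil\log_2N\rceil$. Note that $d\le f$.

**Theorem 1.** The jointly $(f+1)$-robust following graph $\mathcal G_d$ has $O(f^2N)$ agents, and its period and depth are $O(f)$. Every algorithm with cost $(B,T)$ on it satisfies

$$
(B+1)\ln(2lT+1)>10^{-5}N, \tag{3}
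$$

even if every agent knows the entire network for all times.

*Proof.* The properties of the network follow from Lemma 1. Suppose that (3) fails, and take $\lambda$ from Lemma 3.

By Lemma 2, all data drawn under $\mathbb P_\lambda$ are realized with $r=1$. The senders of the three edges in $E_\lambda$ are normal, and so is $a_\emptyset$. Thus $\mathbb P_\lambda(E_\lambda)\ge2/3$. All data drawn under $\mathbb P_*$ are realized with $r=0$, so $\mathbb P_*(E_\lambda)\le1/3$. This contradicts Lemma 3. ∎

Agents with local knowledge cannot rule out that a pruned network is the full one. This transfers the bound to small networks.

**Theorem 2.** The jointly $(f+1)$-robust following graphs $\mathcal G_d^\lambda$ have $O(f^2)$ agents with $O(f)$-bit labels. Suppose that a local algorithm is safe on $\mathcal G_d$ and has cost $(B,T)$ on every $\mathcal G_d^\lambda$. Then (3) holds.

*Proof.* Labels of $O(\log f+d)=O(f)$ bits suffice for $\mathcal G_d$ and the new leaders. Suppose that (3) fails, and take $\lambda$ from Lemma 3. Safety and the first statement of Lemma 2 give $\mathbb P_*(E_\lambda)=0$. The realization on $\mathcal G_d^\lambda$ gives $\mathbb P_\lambda(E_\lambda)\ge2/3$, a contradiction. ∎

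Taking $l=f$ gives $N\ge2^{\lfloor f/6\rfloor}$. Hence no local algorithm can, on all jointly robust following graphs, be safe and have cost polynomial in $n$ and the label length.

### C. Analysis of Iterative Algorithms and Comparisons with Related Works

For iterative algorithms, a shortage of bandwidth prevents convergence altogether. One cell suffices, and the network may be fully known.

**Theorem 3.** Consider the jointly $(f+1)$-robust following graph $\mathcal G_0$, which has $O(f^2)$ agents. Let a safe iterative algorithm never send more than $B$ bits over an edge in one step, where

$$
B<\frac{N}{\log_2(2l+1)}.
$$

Then an $f$-local adversary can keep a normal follower at $0$ forever while $r=1$.

*Proof.* Run the relay slot of $\Gamma_1$ in the virtual system with all follower processes at $0$. The strings sent from $u_m$ to $t$ depend only on $\varphi$. They have at most $(2l+1)^B<2^N$ possible values, as one sees by listing each bit with its round. Hence two different tables produce the same strings. Choose a route $\pi$ on which they differ, and name them so that $\varphi_0(\pi)=0$ and $\varphi_1(\pi)=1$.

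We show by induction on time that all follower processes stay at $0$ in both virtual systems $(\pi,\varphi_0)$ and $(\pi,\varphi_1)$.

Consider a process of a follower $v$ in some step. Compare its inputs with those of $v$ in the execution with $r=0$ and no adversary, where all states are $0$. Suppose that they differ on at most $f$ edges. The senders on these edges form an $f$-local set. Let them deviate only toward $v$ and only in this step. Since slots are acyclic, they can give $v$ exactly the inputs of the process. By safety, the process stays at $0$.

This argument covers the following cases.

- In gates, balance slots, and selection slots, senders have no incoming edges. Only leaders holding $1$ can send different strings, and there are at most $f$ of them.
- In a census slot, $c$ has at most $f$ in-neighbors.
- In a relay slot, followers other than $t$ have at most $w\le f$ in-neighbors.
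- For the agent $t$ of $\Gamma_0$, the pool leaders hold $0$. At most $mw+1\le f$ inputs can differ.

It remains to consider the agent $t$ of $\Gamma_1$ in its relay slot. It receives the same strings in both virtual systems. The system $(\pi,\varphi_0)$ is realized with $r=0$, so safety keeps $t$ at $0$ in both. This completes the induction.

Finally, $(\pi,\varphi_1)$ is realized with $r=1$, and the normal follower $a_\emptyset$ stays at $0$. ∎

**Example 1.** For $f=300$ and $l=41$, we have $m=w=10$ and $N=10^{10}$. A safe iterative algorithm that converges on $\mathcal G_0$ must be allowed more than $1.5\times10^9$ bits per link and step, although the reference is one bit.

**Remark 1.** Theorems 1 and 2 do not assume that messages are values tagged with paths. They cover event triggering [9], path selection [10], and arbitrary coding or interaction. Since the state may be any function of the received strings, they also cover second-order agents as in [6], provided that agents learn about each other only through messages.

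**Remark 2.** The bound in Theorem 1 is exponential in $\min\{f,l\}$, but it is at most linear in $n$. The bounds that are exponential in $\sqrt n$ need the further assumptions of Theorem 2 or Theorem 3. In particular, Theorem 2 uses long labels and gives the agents no polynomial bound on $n$. Our networks are directed and time-varying, so the results do not settle the question in [12], which concerns static undirected networks.

## V. A Relay Algorithm with Few Messages

We now show that a number of messages depending only on $f$ and $l$ suffices. The algorithm combines the cut test of [8] with representative families [19]. A *cover* of a family of sets is a set that meets every member.

We use the theorem of Bollobás [18]. Suppose that $|C_i|\le\rho$ and $|X_i|\le f$ for $1\le i\le K$, and that $C_i\cap X_j=\emptyset$ exactly when $i=j$. Then $K\le\binom{f+\rho}{f}$.

**Algorithm 1.** Normal leaders are *committed* to $r$, and followers are initially uncommitted. In every step, agent $i$ does the following for both $b\in\{0,1\}$.

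1. **Initialize.** Set $\mathcal C_i(b)=\{\emptyset\}$ if $i$ is committed to $b$. Otherwise, let $\mathcal C_i(b)$ be the empty family.
2. **Exchange and prune.** In rounds $\rho=1,\dots,l$:
   - Send $\mathcal C_i(b)$ to all out-neighbors.
   - For each set $C$ of at most $\rho-1$ labels received for $b$ from a neighbor $j$, add $C\cup\{j\}$ to $\mathcal C_i(b)$.
   - Delete members one at a time, as long as this can be done without creating a new cover of size at most $f$.
3. **Update.** If $i$ is uncommitted and $\mathcal C_i(b)$ has no cover of size at most $f$, commit to $b$ and set $x_i=b$.

**Theorem 4.** Let $r\in\{0,1\}$, and let the network be a jointly $(f+1)$-robust following graph with $l$ hops. Algorithm 1 is local and safe. Under every $f$-local adversary, all normal followers reach $r$ within $|\mathcal W|$ intervals. In a periodic network of depth at most $D$, they do so within $D$ periods. In each step, a normal agent sends over each edge at most $2l\binom{f+l-1}{f}$ sets of at most $l-1$ labels.

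*Proof.* After pruning in round $\rho$, each member $C$ has a set $X_C$ of size at most $f$ that misses $C$ and meets all other members. By the theorem of Bollobás, the family has at most $\binom{f+\rho}{f}$ members. Only families with $\rho\le l-1$ are sent, which gives the message bound.

Suppose that no normal agent is committed to $1-r$ at the start of step $k$. By induction on $\rho$, every member of $\mathcal C_i(1-r)$ at a normal agent $i$ contains an adversary within $\rho$ hops of $i$. Thus $\mathcal A\cap\mathcal N_i^{l-}[k]$ is a cover of size at most $f$. No normal agent ever commits to $1-r$, and the algorithm is safe.

Next, suppose that $i$ has $f+1$ independent normal paths of at most $l$ hops from committed agents. Let $X$ be any set of at most $f$ labels. One of the paths, say $v_0,\dots,v_\rho=i$, avoids $X$ except possibly at $i$. By induction, after round $j$ the family $\mathcal C_{v_j}(r)$ has a member disjoint from $X$, because pruning preserves this property. Hence $X$ does not cover the final family of $i$, and $i$ commits to $r$.

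Apply Definition 2 to the normal followers that are uncommitted at the start of an interval. At least one of them commits during the interval. In a periodic network, the same argument shows that all of $\mathcal D_j$ is committed after $j$ periods. ∎

On the networks of Theorems 1 and 2, Algorithm 1 has cost $(B,T)$ with $T=O(f^2)$ and $B=\mathrm{poly}(f,l)\binom{f+l}{f}$. The exponents $\log N$ and $\log\binom{f+l}{f}$ have the same order when $l=O(f)$. In general, they differ by a factor $O(\log(2+l/f))$.

## VI. Conclusion

We have shown that resilient leader-follower consensus on jointly robust following graphs can require communication exponential in $\min\{f,l\}$, whatever algorithm is used. For $l=O(f)$, we have determined the exponent up to a constant factor. For safe algorithms that are iterative, or that are local with long labels, the requirement can be exponential in $\sqrt n$. It remains open whether arbitrary algorithms that know the whole network can have cost polynomial in $n$, and whether similar lower bounds hold for static or undirected networks.

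## Appendix: Proof of Lemma 3

Put $M=(2lT+1)^{B+1}$. Then $M\ge11$ and $\ln M\le10^{-5}N$. Fix the coins of all processes until the last step. Entropies are in nats.

**Step 1: Records.** The *record* of an edge lists its strings in the first $lT$ rounds. If their total length first exceeds $B$ in some round, the record has a stop symbol for that round and ends there. A record is specified by at most $B$ pairs of a round and a bit, together with the stopping round, if any. Hence there are at most $M$ records.

Let $R$ be the record of the root edge. Fix a cell $\lambda$, and write $(\pi,\varphi)$ for its data. Let $\tau$ consist of $R$ and the records of the cell's two edges $u_m\to t$, all cut off after the first round that contains a stop symbol. There are at most $M^3$ values of $\tau$. The event $E_\lambda$ is determined by $\tau$, because $a_\emptyset$ hears only the root edge and leaders without inputs.

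The strings on the two edges $u_m\to t$ are determined by $\varphi$ and earlier strings on the root edge. In particular, $\tau$ is a function of $(\varphi,R)$. The strings on the root edge are determined by $\pi$, the data $\xi$ of the other cells, and earlier strings on the two edges $u_m\to t$. By induction on the rounds, the data that produce a given $\tau$ form a product set

$$
\{\varphi\in X_\tau\}\times\{(\pi,\xi)\in Y_\tau\}.
$$

For a value $\tau$ that occurs, let $\delta_\tau=|X_\tau|/2^N$. For $z\in\mathcal P$, let $\theta_\tau(z)$ be the fraction of tables in $X_\tau$ with $\varphi(z)=1$. Let $\kappa_\tau(z)$ be the probability that $(z,\xi)\in Y_\tau$, which is the same under both laws. Then

$$
\begin{aligned}
\mathbb P_\lambda(\tau,\pi=z)&=\tfrac2N\,\kappa_\tau(z)\,\delta_\tau\,\theta_\tau(z),\\
\mathbb P_*(\tau,\pi=z)&=\tfrac2N\,\kappa_\tau(z)\,\delta_\tau\,(1-\theta_\tau(z)).
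\end{aligned} \tag{4}
$$

Let $J_\tau=\{z:\theta_\tau(z)<19/40\}$. For $z\notin J_\tau$, the first probability in (4) is at least $9/10$ of the second. Summing the positive parts of their differences bounds the total variation distance, so

$$
\mathbb P_\lambda(E_\lambda)-\mathbb P_*(E_\lambda)\le\tfrac1{10}+\mathbb P_*(\pi\in J_\tau). \tag{5}
$$

**Step 2: Few routes are biased.** A bit with mean $\theta$ has entropy at most $\ln2-2(\theta-1/2)^2$. Apply subadditivity of entropy to a uniform table in $X_\tau$ to get

$$
N\ln2+\ln\delta_\tau\le N\ln2-|J_\tau|/800 .
$$

Thus $|J_\tau|\le4000\ln M$ whenever $\delta_\tau\ge M^{-5}$. By (4), $\mathbb P_*(\tau)\le2\delta_\tau$. Therefore

$$
\mathbb P_*(\delta_\tau<M^{-5})\le2M^{-2}. \tag{6}
$$

Let $J=J_\tau$ if $\delta_\tau\ge M^{-5}$, and $J=\emptyset$ otherwise. This set is a function of $(\varphi,R)$.

**Step 3: The root edge says little about the route.** Work under $\mathbb P_*$, and let $I_\lambda=I(\pi;R\mid\varphi)$ be the conditional mutual information. Given $\varphi$, the route $\pi$ is uniform on the zeros of $\varphi$. The number of zeros is distributed as $1+\mathrm{Bin}(N-1,1/2)$, and its reciprocal has mean at most $2/N$.

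If $\pi$ and $R$ were independent given $\varphi$, the probability of $\pi\in J$ would thus be at most $8000(\ln M)/N$. The actual law has relative entropy $I_\lambda$ with respect to that law. By Pinsker's inequality,

$$
\mathbb P_*(\pi\in J)\le\frac{8000\ln M}{N}+\sqrt{I_\lambda/2}. \tag{7}
$$

The data of different cells are independent, and $R$ does not depend on the choice of $\lambda$. Hence

$$
\sum_\lambda I_\lambda\le\sum_\lambda I(\pi_\lambda,\varphi_\lambda;R)\le H(R)\le\ln M .
$$

Combine (5)–(7) and average over the $2^d\ge N$ cells. By concavity of the square root, the average of $\mathbb P_\lambda(E_\lambda)-\mathbb P_*(E_\lambda)$ is at most

$$
\frac1{10}+\frac2{M^2}+\frac{8000\ln M}{N}+\sqrt{\frac{\ln M}{2N}}
\le0.1+\frac2{121}+0.08+\sqrt{5\times10^{-6}}<\frac15 .
$$

This holds for every choice of coins. Averaging over the coins and then choosing $\lambda$ proves the lemma. ∎
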